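\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\def\one{\mathbf{1}}
\def\opt{\operatorname{opt}}
\def\tG{\widetilde G}

\title{\LARGE \bf Smoothed Polynomial Convergence of Belief Propagation\\ for Linear Programs with Two Nonzeros per Column}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief Propagation is a general heuristic for optimization in graphical models. Its speed on linear programs is understood mainly for problems with integral structure, such as matchings and ordinary network flows.

We prove a smoothed polynomial bound for Generalized Min-Cost Network Flow with no condition on the cycles. If costs and demands are slightly perturbed at random, then with high probability the Min-Sum algorithm identifies the optimal basis after polynomially many iterations, and its error then decays geometrically. The bound does not depend on the gains. If the coefficients are perturbed too, the same holds for every linear program with bounded variables and at most two nonzeros per column. A version with rounded messages needs only polynomially many arithmetic operations. A single column with three nonzeros can destroy convergence on an open set of instances.
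\end{abstract}

\section{INTRODUCTION}

Belief Propagation (BP) is a family of message-passing methods for inference and optimization in graphical models \cite{pearl,wj}. Its optimization version, the Min-Sum algorithm, is dynamic programming when the model is a tree. The same local updates can be run on any graph, and one would like to know for which problems they reach the optimum, and how quickly.

For linear programs, the known answers rest on integrality. When the optimum is unique, Min-Sum finds a maximum weight bipartite matching in pseudo-polynomial time \cite{bss}. It does so in a general graph if the relaxation has a unique and integral optimum \cite{bbcz,smw}. Park and Shin \cite{ps} gave a common criterion for models whose variables are binary and lie in at most two factors. On the other hand, the integer version of Min-Sum fails on every zero-one packing or covering program whose relaxation has a fractional optimum \cite{eh}. Gamarnik, Shah and Wei \cite{gsw} proved pseudo-polynomial convergence for Min-Cost Network Flow and asked for the broadest class of problems that BP solves. Brunsch, Cornelissen, Manthey and R\"oglin \cite{bcmr} showed that the number of iterations for matchings and ordinary flows is polynomial in the sense of smoothed analysis \cite{st}.

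Riazanov, Maximov and Chertkov \cite{rmc} considered Generalized Min-Cost Network Flow (GMNF), where an edge multiplies its flow by a gain. They proved correctness for \emph{ratio-balanced} networks, in which every cycle has gain one, and left open a reasonable bound on the number of iterations. A ratio-balanced network becomes an ordinary one after rescaling rows and columns. So these results say nothing about cycles that create or destroy flow, which are what distinguishes generalized flows from ordinary ones.

In this paper we bound the number of iterations without any assumption on the cycles. Suppose that the data are normalized, that there are $m$ edges, and that costs and demands are independent with densities at most $\Phi$. Except with probability $\delta$, the instance is infeasible or Min-Sum reaches accuracy $\varepsilon\le1/2$ after
\[ (2m\Phi/\delta)^{O(1)}\log(1/\varepsilon) \]
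iterations (Theorem~\ref{main}). The gains may be chosen by an adversary. If they are random as well, the coefficients may have arbitrary signs, which covers all linear programs with bounded variables and two nonzeros per column. The proof tolerates rounding of the messages, so it also gives a polynomial operation count. The smoothed bound for ordinary flows in \cite{bcmr} counts only iterations. Theorem~\ref{three} shows that two nonzeros cannot be replaced by three.

The proofs in \cite{gsw,rmc} follow a long augmenting path in the computation tree until its cost outweighs the effect of the boundary. With gains, the boundary effect can grow exponentially along the path. We instead trap the dual prices of the tree under a barrier, which we lower in polynomially many steps. A step succeeds if each moving component of the graph of nearly tight edges has at most one cycle, and we prove that this holds along the entire barrier path with high probability.

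Several tools are classical: isolation by resampling one cost \cite{gsw,bcmr}, the double cover that removes signs \cite{hochbaum,bbcz}, monotonicity of minimizers of submodular functions \cite{topkis}, and Minty's parametrization of monotone sets \cite{minty}. Lemma~\ref{stable} is a smoothed conditioning estimate in the spirit of \cite{dst}.

\section{GENERALIZED MIN-COST NETWORK FLOW}

\subsection{Problem statement}

Let $G=(V,E)$ be a multigraph without isolated vertices, in which each edge has one end or two distinct ends. Put $n=|V|$ and $m=|E|$, so $n\le2m$. Let $E_v$ be the set of edges at $v$. Each $e\in E_v$ has a coefficient $a_v^e\ne0$, and these form a matrix $A$ with columns $a^e$. The problem is
\begin{equation}\label{GMNF}\tag{GMNF}
\begin{aligned}
&\text{minimize}&&\sum_{e\in E}c_ex_e\\
&\text{subject to}&&\sum_{e\in E_v}a_v^ex_e=f_v,\quad v\in V,\\
&&&0\le x_e\le u_e,\quad e\in E.
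\end{aligned}
\end{equation}
One-ended edges can serve as slack variables, so inequalities are included. We scale the data so that $|a_v^e|\le1$, $|c_e|\le1$ and $0<u_e\le1$. There is no lower bound on $|a_v^e|$. The network is \emph{directed} if the coefficients of every two-ended edge have opposite signs.

\begin{definition}
Fix $G$, $u$ and $\Phi\ge1$. In both models below, the costs $c_e\in[-1,1]$ and the demands $f_v$ are random. All random quantities are independent and have densities at most $\Phi$.
\begin{itemize}
\item \emph{Model D}: $A$ is any fixed matrix of a directed network.
\item \emph{Model S}: the coefficients $a_v^e\in[-1,1]$, $e\in E_v$, are also random, with no restriction on signs.
\end{itemize}
\end{definition}

Random demands are almost surely infeasible if the rows of $A$ are dependent. For connected $G$, a dependency $A^{\top}p=0$ has no zero coordinate. Multiplying row $v$ by $p_v$ and rescaling the columns then gives an ordinary network. So the only connected case excluded in this way is the one already treated in \cite{gsw,bcmr,rmc}.

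Fix $\delta\in(0,1)$. A positive parameter is \emph{polynomial} if it depends only on $m,\Phi,\delta$, and both it and its reciprocal are at most $(2m\Phi/\delta)^{O(1)}$. The parameters $\lambda,\tau,\kappa,\eta,\omega,\rho,\theta,\alpha$ below, with or without subscripts, are at most $1$.

\subsection{Definitions and properties}

For prices $p\in\mathbb R^V$, define the reduced costs and the dual function by
\[ r_e(p)=c_e-a^e\cdot p,\qquad D(p)=\sum_eu_e\,(-r_e(p))^+-f\cdot p. \]
A vector $x$ is a \emph{response} to $p$ if each $x_e$ minimizes $r_e(p)z$ over $z\in[0,u_e]$. In that case $Ax-f$ is a subgradient of $D$ at $p$. By duality, the optimal value is $\opt(f)=-\min D$. A feasible $x$ and a vector $p$ are both optimal exactly when $x$ is a response to $p$.

An edge is \emph{free} if $0<x_e<u_e$. We call $f$ \emph{generic} if no vector $f-\sum_{e\in E'}u_ea^e$, $E'\subseteq E$, lies in a proper subspace spanned by columns of $A$ and unit vectors. This holds almost surely. For generic $f$ the free columns of every feasible flow span $\mathbb R^V$, so the optimal prices are unique.

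\begin{definition}
An instance is \emph{stable}, with parameters $P,\lambda,\kappa_0$, if it has an optimal pair $(x^*,\pi^*)$ and a set $B$ of $n$ edges with $A_B$ invertible such that
\begin{enumerate}
\item $\|\pi^*\|_\infty\le P$, $r_e(\pi^*)=0$ for $e\in B$, and $|r_e(\pi^*)|\ge\lambda$ for $e\notin B$;
\item $\kappa_0\beta_e\le\min(x_e^*,u_e-x_e^*)$ for $e\in B$, where $\beta_e$ is the $\ell_1$ norm of row $e$ of $A_B^{-1}$.
\end{enumerate}
\end{definition}

Condition 1) makes $x^*$ the unique optimum. By condition 2), $\pi^*$ stays optimal for the demands $f+\chi$ whenever $\|\chi\|_\infty\le\kappa_0$. The dual function for these demands is $D(p)-\chi\cdot p$, and so
\begin{equation}\label{sharp}
D(p)-D(\pi^*)\ge\kappa_0\|p-\pi^*\|_1\quad\text{for all }p.
\end{equation}

\begin{lemma}\label{stable}
There are polynomial $P\ge1$, $\lambda$ and $\kappa_0$ such that the instance is infeasible or stable with probability at least $1-\delta/3$.
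\end{lemma}

\begin{proof}
Fix $A$. For generic feasible $f$, let $x^*$ be an optimal vertex and $B$ its set of free edges. Then $A_B$ is invertible and $r_e(\pi^*)=0$ on $B$.

Fix $e$, a value $z\in\{0,u_e\}$, and all data except $c_e$. If the program with $x_e$ fixed at $z$ is feasible, it has unique optimal prices. They do not depend on $c_e$, and they equal $\pi^*$ when $x_e^*=z$. Hence some $e\notin B$ has $|r_e(\pi^*)|<\lambda$ with probability at most $4m\Phi\lambda$.

Now fix $v$ and all data except $f_v$. The optimal value is a convex function $\ell$ of $f_v$, defined on an interval, and $|\ell|\le m$. The probability that $f_v$ lies in this interval within $2\tau$ of an endpoint is at most $4\Phi\tau$. At distance at least $\tau$ from the endpoints, the subgradients of $\ell$ have modulus at most $P=2m/\tau$. Since $\pi_v^*$ is a subgradient, $|\pi_v^*|\le P$ for the remaining values of $f_v$.

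For $\kappa_1\le\tau$, the integral of $\ell'(f_v+\kappa_1)-\ell'(f_v-\kappa_1)$ over these remaining values is at most $4P\kappa_1$. So this nonnegative difference exceeds $\lambda/8$ with probability at most $32\Phi P\kappa_1/\lambda$. Choose polynomial $\lambda,\tau,\kappa_1$, in this order, so that all the exceptional events together have probability at most $\delta/3$.

Outside these events, the nonnegative convex function
\[ \Omega(\chi)=\opt(f+\chi)-\opt(f)-\pi^*\cdot\chi \]
is at most $\kappa_1\lambda/8$ at the vertices of the ball $\|\chi\|_1\le\kappa_1$, hence on the whole ball. Let $\|\chi\|_1\le\kappa_1/2$, and let $p$ be optimal for $f+\chi$. Then $p-\pi^*$ is a subgradient of $\Omega$ at $\chi$. Moving from $\chi$ by $\pm\kappa_1/2$ in one coordinate shows that $\|p-\pi^*\|_\infty\le\lambda/4$. The reduced costs outside $B$ therefore keep their signs. So the optimal flow for $f+\chi$ equals $x^*$ outside $B$ and $x_B^*+A_B^{-1}\chi$ on $B$. Its feasibility gives condition 2) with $\kappa_0=\kappa_1/(4m)$.
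\end{proof}

Next we show that a coarse description of a stable instance determines its basis. Fix $f$. For $1/\omega$ an integer, cut $[-1,1]$ into intervals of length $\omega$. An \emph{$\omega$-cell} is a choice of one interval for each random entry of $(A,c)$. Take two stable instances in the same cell. On $\|p\|_\infty\le P$ their reduced costs differ by at most $3P\omega$, and their dual functions by at most $3mP\omega$. Adding the two inequalities \eqref{sharp}, we see that their optimal prices are within $\ell_1$ distance
\begin{equation}\label{cell}
\zeta(\omega)=3mP\omega/\kappa_0.
\end{equation}
Their optimal reduced costs then differ by at most $2\zeta(\omega)$. If $\zeta(\omega)<\lambda/2$, they have the same basis $B$.

Since $A_B$ is invertible, each component of $(V,B)$ has as many edges as vertices. It is a tree with one more edge, which is one-ended or closes a cycle. Match the vertices bijectively to edges $e(v)\in B\cap E_v$. Then
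\[ A_B=(I-\Gamma)\operatorname{diag}\bigl(a_v^{e(v)}\bigr), \]
where $\Gamma_{wv}=-a_w^{e(v)}/a_v^{e(v)}$ if $e(v)$ joins $v$ to $w$, and the other entries of $\Gamma$ vanish. The product $g$ of the entries of $\Gamma$ around a cycle is its \emph{gain}. A cycle can be matched in two ways, with reciprocal gains, and we choose $|g|\le1$. Invertibility gives $g\ne1$. In a directed network $g>0$. We write $|\Gamma|$ for the entrywise absolute value.

\begin{lemma}\label{good}
There is a polynomial $\kappa$ with the following property. With probability at least $1-2\delta/3$, the instance is infeasible, or it is stable and some $h\ge\one$ satisfies
\begin{equation}\label{h}
h=\one+|\Gamma|h,\qquad 3\kappa h_v\le|a_v^e|\min(x_e^*,u_e-x_e^*)\quad\text{for } e=e(v).
\end{equation}
We call such stable instances \emph{good}. They satisfy $h_v\le1/\kappa$, and hence $|\Gamma|h\le(1-\kappa)h$.
\end{lemma}

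\begin{proof}
We first exclude cycles of $B$ with $g<-(1-\eta)$. There are none in Model D. In Model S, take a polynomial $\omega_1$ with $\zeta(\omega_1)<\lambda/2$. Fix an edge $e$, one of its coefficients $a$, an $\omega_1$-interval for $a$, and all other data. The stable instances so obtained share one basis. If $e$ lies on a cycle of it, then $|g|=\min(k|a|,1/(k|a|))$ with $k$ independent of $a$. Thus $|g|>1-\eta$ confines $a$ to a set of length at most $2\eta$. The total probability is at most $4m\Phi\eta/\omega_1$, which is at most $\delta/3$ for a polynomial $\eta$.

Now all cycles have $|g|<1$, so $(I-\Gamma)^{-1}=\sum_k\Gamma^k$. Each column of $\Gamma$ has at most one nonzero entry. A nonzero entry of the sum is therefore the product along a single path, multiplied by $1/(1-g)$ if the path ends on a cycle of gain $g$. The same holds for $|\Gamma|$, with $1/(1-|g|)$. As $(1-g)/(1-|g|)\le2/\eta$, the vector $h=(I-|\Gamma|)^{-1}\one$ satisfies
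\[ h_v\le(2/\eta)\,|a_v^{e(v)}|\,\beta_{e(v)}. \]
Take $\kappa=\eta\kappa_0/6$.
\end{proof}

\subsection{Barrier prices}

The \emph{double cover} of $G$ has vertices $(v,s)$, $s=\pm1$, with demands $sf_v$. Each edge has two copies, with its cost and capacity. The vertex $(v,s)$ meets one copy of each $e\in E_v$, with coefficient $sa_v^e$. The ends are paired so that the cover is directed. We lift flows unchanged and lift prices by $p_{(v,s)}=sp_v$, which preserves reduced costs. Lifted objects keep their names.

In Model S, let $\tG$ be the double cover. In Model D the cover splits into the two sheets $s=1$ and $s=-1$. There $\tG$ stands for either sheet, and everything below is applied to both. In each case $\tG$ has at most $4m$ vertices, of degree at most $m$.

For the analysis only, draw independent $\xi_v$ uniformly from $[\kappa,2\kappa]$ at the vertices of $\tG$. Let $\widetilde D$ be the dual function of $\tG$ with demands $f+\xi$. Each of its edge terms is a convex function of an expression $ap_v-bp_w$ with $a,b\ge0$. So it is submodular:
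\begin{equation}\label{sub}
\widetilde D(p\wedge p')+\widetilde D(p\vee p')\le\widetilde D(p)+\widetilde D(p'),
\end{equation}
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

Suppose that the instance is good. For the lifted basis, the matrix $\widetilde\Gamma$ is the lift of $|\Gamma|$. Thus $(I-\widetilde\Gamma)^{-1}$ is nonnegative and maps $\one$ to $h$. By \eqref{h}, the lifted basis can absorb a change of up to $3\kappa$ in every demand, and $\pi^*$ stays optimal. In particular $f+\xi$ is feasible, so the subgradients of $\widetilde D$ have entries of modulus at most $m$. Arguing as for \eqref{sharp}, we get
\begin{equation}\label{twosided}
\kappa\|p-\pi^*\|_1\le\widetilde D(p)-\widetilde D(\pi^*)\le m\|p-\pi^*\|_1.
\end{equation}

Put
\[ \rho=\frac{\kappa\lambda}{64m^2},\qquad Q=\frac{9m^2P}{\kappa},\qquad R=\frac{17m^2Q}{\kappa}, \]
and take a polynomial $\omega_2$ with $\zeta(\omega_2)\le\rho$. For fixed $f$, choose one stable instance in every $\omega_2$-cell that contains one. Let $\hat\pi$ be the lift of its optimal prices, and put $\hat\pi=0$ in the other cells. Then $\hat\pi$ depends on $(A,c)$ only through the cell, and $\|\hat\pi\|_\infty\le P$. For a good instance, \eqref{cell} gives $\|\hat\pi-\pi^*\|_\infty\le\rho$.

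\begin{definition}
For a good instance and $\rho\le t\le2Q$, the \emph{barrier} $q(t)$ minimizes $\widetilde D(p)$ subject to $p\ge\hat\pi+t\one$. This is the dual of the following program on $\tG$:
\begin{equation}\label{barrier}
\min\{c\cdot x-(\hat\pi+t\one)\cdot\sigma:\ Ax-\sigma=f+\xi,\ 0\le x\le u,\ \sigma\ge0\}.
\end{equation}
\end{definition}

Almost surely $f+\xi$ is generic for $\tG$, and we assume this from now on. At each vertex of the polytope in \eqref{barrier}, the free edges and the positive $\sigma_v$ then form a basis. At an optimal vertex, the corresponding equations $r_e(q)=0$ and $q_v=\hat\pi_v+t$ determine $q(t)$ uniquely. Each vertex is optimal on a closed interval of $t$, so $q$ is continuous and piecewise affine.

The barrier is nondecreasing in $t$. Indeed, for $t<t'$ the vector $q(t)\wedge q(t')$ is admissible for $t$, and $q(t)\vee q(t')$ is admissible for $t'$. By \eqref{sub} and uniqueness, the first equals $q(t)$. Comparing $q(t)$ with $\hat\pi+t\one$ in \eqref{twosided} gives $\|q(t)-\pi^*\|_1\le8m^2t/\kappa$. Consequently,
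\begin{equation}\label{bounds}
-P\le q(t)\le R,\qquad 0\le q(P)\le Q\le q(2Q),\qquad \|q(\rho)-\pi^*\|_1\le\lambda/8.
\end{equation}
Finally, an optimal $x$ in \eqref{barrier} is a response to $q(t)$ and satisfies
\begin{equation}\label{excess}
Ax-f\ge\kappa\one.
\end{equation}

We say that a \emph{double tie} occurs if, for some $t$ and some optimal $(x,\sigma)$ in \eqref{barrier}, two distinct edges of $\tG$ are not free and satisfy $|r_e(q(t))|\le4\theta$.

\begin{lemma}\label{tie}
There is a polynomial $\theta\le\lambda/8$ such that the probability that the instance is good and has a double tie is at most $\delta/3$.
\end{lemma}

\begin{proof}
Fix $f$. The tied edges lie above a set $F$ of one or two edges of $G$. Fix $F$ and an $\omega_2$-interval for each random cost and coefficient of $F$. There are at most $m^2(2/\omega_2)^6$ choices. Let $\widetilde F$ be the set of copies of $F$ in $\tG$, and let $Z$ be the set of their ends, so $|\widetilde F|\le4$ and $|Z|\le8$. Condition on the data of the other edges and on $\xi$ outside $Z$. The intervals determine the signs of the coefficients of $F$, so $\hat\pi$ and the incidences of $\tG$ are now fixed.

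\emph{A net independent of the remaining randomness.}
Let $A'$ be the matrix of $\tG$ without the columns $\widetilde F$. Consider all $(p,x',\sigma,t)$ such that $x'$ is a response to $p$ on the edges outside $\widetilde F$, and
\[ t\ge\rho,\quad\sigma\ge0,\quad p\ge\hat\pi+t\one,\quad\sigma\cdot(p-\hat\pi-t\one)=0,\quad A'x'-\sigma=f+\xi\ \text{ outside }Z. \]
To each assign the vectors
\[ U=(p_Z,\,t),\qquad W=\bigl((A'x'-\sigma)_Z,\ \one\cdot\sigma\bigr). \]
Let $\mathcal M$ be the set of these pairs $(U,W)$ whose coordinates lie in $[-R,R]$. It depends neither on $\xi_Z$ nor on the exact data of $F$.

For two tuples, the response property gives $(p-\bar p)\cdot A'(x'-\bar x')\ge0$. Complementarity gives $(p-\bar p)\cdot(\sigma-\bar\sigma)\le(t-\bar t)\,\one\cdot(\sigma-\bar\sigma)$. Together these imply $(U-\bar U)\cdot(W-\bar W)\ge0$, and hence Minty's inequality
\[ \|U-\bar U\|_2^2+\|W-\bar W\|_2^2\le\|(U+W)-(\bar U+\bar W)\|_2^2. \]
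Cut the range of $U+W$, which has dimension $|Z|+1\le9$, into cubes of side $\theta/3$. Choose one point of $\mathcal M$ for each cube that is hit. We obtain at most $(13R/\theta)^{|Z|+1}$ points, and every point of $\mathcal M$ is within $\theta$ of one of them.

\emph{What a double tie requires.}
A double tie above $F$ gives a point of $\mathcal M$, with $p=q(t)$ and
\[ W_Z=\Bigl(f+\xi-\sum_{e\in\widetilde F}a^ex_e\Bigr)_Z. \]
Its coordinates are in range by \eqref{bounds} and the bounds $\|W_Z\|_\infty\le m+2$ and $\one\cdot\sigma\le4m^2$. Let $(\bar U,\bar W)$ be a net point within $\theta$ of it, with prices $\bar p$.

Let $j\le2$ be the number of free edges in $\widetilde F$. Round their flows down to multiples of $\theta$, keep the other flows, and call the result $z\in\mathbb R^{\widetilde F}$. For each $j$ there are $O(\theta^{-j})$ choices of the tied pair, the free edges and $z$. Free edges have reduced cost zero, and each vertex meets at most two edges of $\widetilde F$. Therefore:
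\begin{itemize}
\item[(a)] the $j+2$ tied or free edges satisfy $|r_e(\bar p)|\le6\theta$;
\item[(b)] $\xi_Z$ is within $3\theta$ of $\bar W_Z-f_Z+(\sum_{e\in\widetilde F}a^ez_e)_Z$ in every coordinate.
\end{itemize}

\emph{The probability of these conditions.}
Fix a net point and one of the choices. If (a) involves one copy of an edge $e\in F$, it confines $c_e$ to an interval of length $12\theta$. It can involve both copies only in Model S. Let $v$ be an end of $e$ in that case. The difference of the two reduced costs does not contain $c_e$, and it contains $a_v^e$ with a coefficient of modulus
\[ \bar p_{(v,1)}+\bar p_{(v,-1)}\ge2\bar t\ge2\rho. \]
So, given the other coefficient of $e$, the number $a_v^e$ is confined to an interval of length $12\theta/\rho$. After that, $c_e$ is confined to an interval of length $12\theta$. Thus (a) has probability at most $(12\Phi\theta/\rho)^{j+2}$. Given the data of $F$, condition (b) has probability at most $(6\theta/\kappa)^{|Z|}$.

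Summing over the net and the choices gives
\[ O(1)\sum_{j=0}^2\Bigl(\frac R\theta\Bigr)^{|Z|+1}\theta^{-j}\Bigl(\frac{\Phi\theta}\rho\Bigr)^{j+2}\Bigl(\frac\theta\kappa\Bigr)^{|Z|}=O\Bigl(\frac{R^9\Phi^4}{\rho^4\kappa^8}\,\theta\Bigr). \]
The union over $F$, the intervals and the sheets multiplies this by a polynomial that does not involve $\theta$. A polynomial $\theta$ therefore suffices.
\end{proof}

\begin{lemma}\label{ladder}
Suppose that the instance is good and has no double tie. Then there are $2Q=t_0>\dots>t_L=\rho$, with $L\le9mR/\theta$, such that the vectors $q^i=q(t_i)$ have the following properties.
\begin{enumerate}
\item $\|q^{i-1}-q^i\|_1\le\theta$.
\item Let $H_i$ be the spanning subgraph of $\tG$ formed by the edges with $|r_e(q^i)|\le3\theta$. Every component of $H_i$ on which $q^{i-1}$ and $q^i$ differ has at most one cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
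The path $q$ is continuous and monotone, and its $\ell_1$ length is at most $8mR$. Cut it into pieces of length at most $\theta$. This gives 1), and also $|r_e(q(t))-r_e(q^i)|\le\theta$ for $t\in[t_i,t_{i-1}]$.

Let $S$ be the vertex set of a component as in 2). Some vertex of \eqref{barrier} is optimal on a subinterval of $[t_i,t_{i-1}]$ where $q_S$ is not constant. Its free edges lie in $H_i$, so its basis matrix is block diagonal along the components of $H_i$. The block of $S$ is square and invertible. If all its columns were edges, the equations $r_e(q)=0$ would determine $q_S$ independently of $t$. Hence at most $|S|-1$ edges of the component are free. A component with two cycles has at least $|S|+1$ edges, and two of them would form a double tie.
\end{proof}

\section{Belief Propagation algorithm for GMNF}

\subsection{Min-Sum algorithm}

Let $\phi_e(z)=c_ez$ on $[0,u_e]$, and $\phi_e(z)=+\infty$ elsewhere. Let $\psi_v(\vec z)=0$ if $\sum_{e\in E_v}a_v^ez_e=f_v$, and $\psi_v(\vec z)=+\infty$ otherwise. Algorithm 1 is the standard Min-Sum algorithm \cite[Sec.~2]{gsw}, written in terms of the messages from constraints to variables. It makes sense for any linear program.

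\begin{algorithm}[h]
\caption{Min-Sum for \eqref{GMNF}}
\begin{algorithmic}[1]
\State Set $\mu^0_{v\to e}=0$ for all $v$ and $e\in E_v$.
\For{$k=1,\dots,N$}
\State For all $v$ and $e\in E_v$, set
\[ \mu^k_{v\to e}(z)=\min_{\vec z:\,z_e=z}\Bigl\{\psi_v(\vec z)+\sum_{e'\in E_v\setminus e}\Bigl[\phi_{e'}(z_{e'})+\sum_{w\in e'\setminus v}\mu^{k-1}_{w\to e'}(z_{e'})\Bigr]\Bigr\}. \]
\EndFor
\State For each $e$, return any minimizer $\hat x_e^N$ of $b_e^N=\phi_e+\sum_{v\in e}\mu^N_{v\to e}$.
\end{algorithmic}
\end{algorithm}

The messages are convex and piecewise linear, but they may have many pieces. We therefore also consider \emph{rounded Min-Sum}, which differs in two ways:
\begin{itemize}
\item it uses $\psi_v(\vec z)=Q\,|\sum_{e\in E_v}a_v^ez_e-f_v|$;
\item after each update it rounds every slope of the message down to a multiple of $\alpha=\kappa^2\theta/(64m^2)$.
\end{itemize}
Before rounding, such a message is $Q$-Lipschitz on $\mathbb R$. After rounding it is still convex and has at most $2Q/\alpha+2$ pieces. An update is an infimal convolution of rescaled functions, computed by merging their sorted lists of slopes \cite[Sec.~4.1]{gsw}. So an iteration of rounded Min-Sum takes polynomially many arithmetic operations.

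\subsection{Computation trees}

The computation tree $T_e^N$ starts from a copy of $e$, the root, whose ends have \emph{height} $N$. Each vertex of height $k\ge1$ receives a copy of every other edge at the corresponding vertex of $G$. The second end of such an edge, if there is one, is a new vertex of height $k-1$. Copies inherit all data. The vertices of height zero form the \emph{boundary}.

There are exactly two ways to label the tree vertices with signs $s_v$ so that $s_va_v^e$ and $s_wa_w^e$ have opposite signs on every two-ended edge. They are negatives of each other. Each labeling maps the tree into the double cover, bijectively on the edges at any vertex of positive height. In Model D its image lies in one sheet. When we \emph{view the tree in $\tG$}, we multiply the coefficients, demand and price of each vertex by its sign, and we pull back vectors from $\tG$ to the tree.

\begin{lemma}\label{cert}
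Let the instance be good, and let $\hat x_e^N$ be an output of either version of Min-Sum. There are flows $y$ and prices $\pi$ on $T_e^N$, with $y$ equal to $\hat x_e^N$ at the root, such that:
\begin{enumerate}
\item every $y_{e'}$ minimizes $(r_{e'}(\pi)+\alpha_{e'})z$ over $[0,u_{e'}]$, for some $|\alpha_{e'}|\le2\alpha$;
\item at positive height, $(Ay-f)_v\le0$ if $\pi_v>-Q$, and $(Ay-f)_v\ge0$ if $\pi_v<Q$;
\item $\|\pi\|_\infty\le Q$.
\end{enumerate}
These properties are unchanged when the tree is viewed in $\tG$.
\end{lemma}

\begin{proof}
\emph{Exact version.} Consider \eqref{GMNF} on the tree, without balance constraints on the boundary. By induction on $N$, the belief $b_e^N(z)$ is its optimal value when the root flow is fixed at $z$ (see \cite{gsw,rmc}). So some optimal $y$ has root value $\hat x_e^N$. Let $D_T$ be the dual function of the tree, and let $\pi$ minimize it among the vectors that vanish on the boundary. Then 1) and 2) hold.

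To obtain 3), view the tree in $\tG$ and put $q=q(P)\ge0$. By \eqref{excess}, $D_T$ has a subgradient at $q$ that is nonnegative off the boundary. The vector $(\pi\vee q)-q$ is nonnegative and vanishes on the boundary. Hence $D_T(\pi\vee q)\ge D_T(q)$. Since $D_T$ is submodular as in \eqref{sub}, the vector $\pi\wedge q$ is again a minimizer. Perform this truncation for both labelings in turn. Each truncation only moves prices towards zero, so \eqref{bounds} gives 3).

\emph{Rounded version.} Every subgradient of a rounded message is within $\alpha$ of a subgradient of the message before rounding, at the same point. Suppose that the flow on the edge $e_1$ leading to a vertex $v$ of height $k\ge1$ has been chosen. Take a subgradient of the unrounded $\mu^k_{v\to e_1}$ at this flow, and let $y$ on $E_v$ attain the minimum in the update. By the optimality conditions for this minimum, there is $\pi_v\in[-Q,Q]$ satisfying 2) such that the subgradient equals $-a_v^{e_1}\pi_v$ and
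\[ a_v^{e'}\pi_v\in\partial\phi_{e'}(y_{e'})+\sum_{w\in e'\setminus v}\partial\mu^{k-1}_{w\to e'}(y_{e'})\qquad(e'\in E_v\setminus e_1). \]
This selects subgradients of the messages one level down. Start from $0\in\partial b_e^N(\hat x_e^N)$, repeat down to the boundary, and put $\pi=0$ there. Each edge incurs at most two rounding errors, which proves 1).
\end{proof}

The next lemma lowers the barrier by one step. If a price remained too high, a flux leaving its vertex would have to grow exponentially with the distance. A component with one cycle has too few paths to carry such a flux. Put
\[ K=\lceil(3/\kappa)\ln(16m^2/\kappa)\rceil. \]

\begin{lemma}\label{flux}
Let $(y,\pi)$ be as in Lemma~\ref{cert}, viewed in $\tG$. Let $q^i$ and $H_i$ be as in Lemma~\ref{ladder}, and put $\Delta=\pi-q^i$. Let $o$ be a tree vertex whose image lies in a component of $H_i$ with at most one cycle. Suppose that all vertices within distance $K$ of $o$ have positive height and satisfy $\Delta\le2\theta$. Then $\Delta_o\le\theta$.
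\end{lemma}

\begin{proof}
Suppose that $\Delta_o>\theta$. Let $x$ be a response to $q^i$ satisfying \eqref{excess}, and put $d(v,e)=a_v^e(x_e-y_e)\in[-1,1]$. At the two ends of an edge, these numbers have opposite signs or both vanish. If $v$ has positive height and $\Delta_v>0$, then $\pi_v>-P>-Q$. So \eqref{excess} and property 2) of Lemma~\ref{cert} give
\begin{equation}\label{out}
\sum_{e\in E_v}d(v,e)\ge\kappa.
\end{equation}
For every edge we have
\begin{equation}\label{cs}
r_e(q^i)(y_e-x_e)\ge0,\qquad(r_e(\pi)+\alpha_e)(x_e-y_e)\ge0.
\end{equation}
Adding these inequalities yields
\begin{equation}\label{edge}
\sum_{v\in e}d(v,e)\Delta_v\le2\alpha.
\end{equation}

Call a step from $v$ to $w$ along $e$ \emph{active} if $d(v,e)$, $\Delta_v$ and $\Delta_w$ are all positive. For $k\le K$, let $X_k$ be the set of vertices reached from $o$ by $k$ active steps. The reverse of an active step is not active, so these vertices are at distance $k$ from $o$. On such a step $x_e\ne y_e$, and \eqref{cs} gives
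\[ |r_e(q^i)|\le|a_v^e\Delta_v+a_w^e\Delta_w|+2\alpha\le3\theta. \]
Here we used that the two coefficients have opposite signs. Thus the vertices of $X_k$ correspond to distinct non-backtracking walks of length $k$ in $H_i$, starting at the image of $o$. In a component with at most one cycle, there are at most two such walks with a given endpoint, one for each direction around the cycle. Hence $|X_k|\le8m$.

Define the flux
\[ J_k=\sum_{v\in X_k}\Delta_v\sum_{e\in E_v}d(v,e)^+. \]
Then $J_0\ge\kappa\theta$ by \eqref{out}, and $J_k\le16m^2\theta$.

Let $k<K$, $v\in X_k$ and $d(v,e)>0$. If $e$ leads to a vertex $w$ with $\Delta_w>0$, then $w\in X_{k+1}$, and \eqref{edge} gives $\Delta_w|d(w,e)|\ge\Delta_vd(v,e)-2\alpha$. Moreover, \eqref{out} at $w$ gives
\[ \sum_{e'\in E_w}d(w,e')^+\ge\kappa+|d(w,e)|\ge(1+\kappa)|d(w,e)|. \]
Otherwise $e$ is one-ended or its other end has $\Delta_w\le0$, and \eqref{edge} gives $\Delta_vd(v,e)\le2\alpha$. There are at most $8m^2$ pairs $(v,e)$, so
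\[ J_{k+1}\ge(1+\kappa)(J_k-16m^2\alpha)=(1+\kappa)(J_k-\kappa^2\theta/4). \]
If $J_k\ge\kappa\theta$, this is at least $(1+\kappa/2)J_k$. By induction, $J_K\ge(1+\kappa/2)^K\kappa\theta>16m^2\theta$, a contradiction.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds in Model D and in Model S, for every $\delta\in(0,1)$, with $N_0=(2m\Phi/\delta)^C$. With probability at least $1-\delta$, either \eqref{GMNF} is infeasible, or it has a unique optimum $x^*$ and for all $N\ge N_0$ the output of Algorithm 1 satisfies:
\begin{enumerate}
\item $\|\hat x^N-x^*\|_\infty\le2^{-N/N_0}$;
\item $\hat x_e^N=x_e^*$ if $x_e^*\in\{0,u_e\}$, and $0<\hat x_e^N<u_e$ otherwise.
\end{enumerate}
The same holds for rounded Min-Sum, whose parameters depend only on $m,\Phi,\delta$. It reaches accuracy $\varepsilon\le1/2$ in $(2m\Phi/\delta)^{O(1)}\log(1/\varepsilon)$ arithmetic operations.
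\end{theorem}

\begin{proof}
By Lemmas~\ref{good} and~\ref{tie}, with probability at least $1-\delta$ the instance is infeasible, or it is good and has no double tie. The conclusion does not involve $\xi$, so it suffices to prove it in the second case. Fix an edge $e_0$, and take $(y,\pi)$ on $T_{e_0}^N$ from Lemma~\ref{cert}.

\emph{Prices.} View the tree in $\tG$ through either labeling. We claim that
\[ \pi_o\le q_o^i+\theta\quad\text{for every vertex $o$ of height greater than }iK. \]
For $i=0$ this follows from $\pi\le Q\le q(2Q)$. Assume it for $i-1$, and let $o$ have height greater than $iK$. If $q_o^i=q_o^{i-1}$, there is nothing to prove. Otherwise, by Lemma~\ref{ladder}, the image of $o$ lies in a component of $H_i$ with at most one cycle. All vertices within distance $K$ of $o$ have height greater than $(i-1)K$, so they satisfy $\pi\le q^{i-1}+\theta\le q^i+2\theta$. Lemma~\ref{flux} now gives the claim.

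Put $N_1=\lceil9mR/\theta\rceil K+1$. Apply the claim with $i=L$ for both labelings, and return to the original signs. By \eqref{bounds},
\[ |\pi_v-\pi_v^*|\le\lambda/8+\theta\le\lambda/4\quad\text{at heights at least }N_1. \]

\emph{Edges outside the basis.} Let $e$ be a copy of an edge outside $B$ whose ends have height at least $N_1$. Then $r_e(\pi)+\alpha_e$ differs from $r_e(\pi^*)$ by at most $\lambda/2+2\alpha<\lambda$. The two numbers have the same nonzero sign, so $y_e=x_e^*$. In particular, $\hat x_{e_0}^N=x_{e_0}^*$ if $e_0\notin B$ and $N\ge N_1$.

\emph{Edges of the basis.} For a tree vertex $v$ of positive height, let $e(v)$ be the copy of its matched edge, and put
\[ \epsilon_v=\bigl|a_v^{e(v)}(y_{e(v)}-x^*_{e(v)})\bigr|\le1\le h_v. \]
Let $v$ have height greater than $N_1$. Then $|\pi_v|<Q$, so $y$ satisfies the balance constraint at $v$ exactly. So does $x^*$, and at $v$ the two flows differ only on copies of $B$. Each such edge other than $e(v)$ is matched to its other end. Therefore
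\[ \epsilon_v\le\sum_w|\Gamma_{vw}|\,\epsilon_w, \]
where $w$ runs over the tree neighbors of $v$ whose matched edge leads to $v$. Since $|\Gamma|h\le(1-\kappa)h$, induction gives $\epsilon_v\le(1-\kappa)^kh_v$ at heights at least $N_1+k$. If $e_0\in B$, apply this at the end of the root matched to it. By \eqref{h},
\[ |\hat x_{e_0}^N-x_{e_0}^*|\le\frac{(1-\kappa)^{N-N_1}}{3\kappa}\,\min(x_{e_0}^*,u_{e_0}-x_{e_0}^*). \]
For $N\ge N_0\ge2N_1+4/\kappa^2$, the fraction is at most $\exp(-\kappa N/4)\le2^{-N/N_0}<1$. This proves 1) and 2). Since $N_1$ and $\kappa$ are polynomial, an absolute constant $C$ suffices. The operation count follows from Section III-A.
\end{proof}

Neither model can do without the extra perturbation it uses.

\emph{Demands must be perturbed in Model D.} Consider $x_1-x_2=0$ and $x_2-\gamma x_1=0$, with $0<\gamma<1$, unit capacities and any negative costs. The only feasible flow is zero. The computation tree is a path on which all flows are positive multiples of one another, and at the optimum the largest equals $1$. So $\hat x_1^N\ge\gamma^N$, and $\gamma$ may be arbitrarily close to $1$.

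\emph{Coefficients must be perturbed in Model S.} Consider $x_1+x_2=f_1$ and $x_1-x_2=f_2$, with unit capacities, $f$ near $(1,0)$ and $c_1\ne0$. On the path rooted at $x_1$, the feasible flows are $x^*+zw$, where $w$ is a fixed vector of signs and $z$ ranges over an interval close to $[-1/2,1/2]$. The contributions of the copies of $x_2$ cancel, and the objective has slope $\pm c_1$ in $z$. So the error stays close to $1/2$ for every $N$.

With three nonzeros in a column, perturbing all the data does not help.

\begin{theorem}\label{three}
Consider the program
\[ \text{minimize }-x/2\quad\text{subject to}\quad y_i-x=\tfrac14\ \ (i=1,2,3),\qquad y_0+y_1+y_2+y_3=\tfrac32, \]
with $0\le x\le1/2$ and $0\le y_0,\dots,y_3\le1$. Only the column of $x$ has more than two nonzeros. After any sufficiently small perturbation of the nonzero coefficients, costs, demands and capacities, the program is feasible and the estimates of Algorithm 1 do not converge.
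\end{theorem}

\begin{proof}
Let $v_i$ be the constraint containing $x$ and $y_i$, and put $\Psi_j^N=\phi_x+\sum_{l\ne j}\mu^N_{v_l\to x}$. For the unperturbed data, $z\in[0,1/2]$ and $\{i,j,k\}=\{1,2,3\}$, three updates give
\[ \mu^{N+3}_{v_i\to x}(z)=\min\{\Psi_j^N(z_j)+\Psi_k^N(z_k):\ z_j+z_k+y_0=\tfrac34-z,\ 0\le y_0\le1\}. \]
The bounds on $y_1,y_2,y_3$ are slack, and $3/4-z\in[1/4,3/4]$. There are two cases.
\begin{enumerate}
\item The messages to $x$ at time $N$ have slope $0$ on $[0,1/2]$. Then each $\Psi_j^N$ has slope $-1/2$. The minimum has $y_0=0$, with $z_j+z_k$ strictly inside its range. The new messages have slope $1/2$.
\item The messages have slope $1/2$. Then each $\Psi_j^N$ has slope $1/2$. The minimum has $z_j=z_k=0$, with $y_0$ strictly inside its range. The new messages have slope $0$.
\end{enumerate}
All comparisons above are strict. So a perturbation of small size $\varepsilon$ preserves the form of both minimizers and changes the slopes by $O(\varepsilon)$. These errors do not accumulate, because in case 2) the new slopes depend only on the data and not on the previous messages.

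The messages start at zero. Hence the belief of $x$ has slopes $-1/2+O(\varepsilon)$ for $N\equiv0\pmod6$, and slopes $1+O(\varepsilon)$ for $N\equiv3\pmod6$. Its minimizer is the upper bound of $x$ in the first case and $0$ in the second. Feasibility persists because at $x=1/8$ all variables are strictly between their bounds.
\end{proof}

\section{CONCLUSIONS}

Min-Sum converges in a smoothed polynomial number of iterations on generalized flows with arbitrary gains. With perturbed coefficients, it does so on all linear programs with bounded variables and at most two nonzeros per column. In the smoothed sense, this answers the question of \cite{rmc} about the speed of convergence for the networks that do not reduce to ordinary ones. It also determines the largest column sparsity for which such a guarantee holds.

The exponent produced by the proof is large, and we have not tried to reduce it. The result explains the behavior of a general-purpose heuristic and does not compete with specialized algorithms such as \cite{dknov}. The operation count is proved only for rounded messages. It remains open to find the true exponent, and to decide whether the exact messages have smoothed polynomial size.

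\end{document}
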